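# Patrolling a linear or circular border with any number of patrollers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic border patrol game of Darlington et al. (2022) with a team of $k$ patrollers. Their main theorem solves the maximisation in a step of Shapley's iteration exactly, for one patroller and a linear cost of capture. For a team, this maximisation is over distributions on exponentially many deployments. We prove that on a line or a perimeter, with movement costs convex and nondecreasing in distance, the team's optimal loss is multimodular. It follows that one uniform random number per time step coordinates the team optimally. Given access to the continuation values, we then solve the maximisation exactly in polynomial time, for every $k$ and every piecewise concave cost of capture. With unrestricted movement costs the problem is NP-hard. When movement costs are a fixed power of distance, we also give two polynomial-time approximation schemes for the infinite-horizon game. The first finds strategies for both sides with small relative error, for a fixed discount factor and a piecewise concave cost. The second finds a patrol strategy with small additive error per location and time step, uniformly in the discount factor, for equally spaced locations and bounded rewards and penalties.

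## 1 Introduction

A long border is guarded by a team. Its members have to move unpredictably, or smugglers will learn where it is safe to cross. They also have to move in concert, since two patrollers at one crossing do the work of one, and a gap that opens today is expensive to close tomorrow. The number of ways to place the team grows exponentially with the sizes of the team and the border. This paper shows that the one-dimensional shape of a border removes much of the difficulty.

Our starting point is the game of Darlington et al. (2022). One patroller pays to move between $n$ locations, and smugglers who know her last position choose how much to send through each location. Equilibria are computed by the iteration of Shapley (1953), each step of which maximises a function $G$ over the patroller's mixed actions. Theorem 1 of that paper shows that a greedy algorithm maximises $G$ exactly when the smugglers' cost of capture is linear, and concave costs reduce to this case. The argument needs $G$ to be a sum of one term per location. With $k$ patrollers this fails, because movement costs and future values depend on the joint distribution of their positions.

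General methods apply to the team game but do not scale with it. They include the linear programs for single controller games (Raghavan, 2003) and for decision processes with polyhedral action sets (Fercoq et al., 2013). For the related class of robust decision processes, Asadi et al. (2026) and Zhong and Ye (2026) give strongly polynomial algorithms at a fixed discount factor for several kinds of uncertainty set. All of these list the states, of which the team game has $\binom{n+k-1}{k}$. The approximation scheme of Chen et al. (2014) for discretely convex dynamic programs assumes that the state has fixed dimension.

The closest work on teams is that of Behnezhad et al. (2017), who solve a security game with many patrollers on a line in polynomial time. Their attacker chooses one attack without seeing the realised patrol, so only unconditional coverage probabilities matter. Our smugglers see each deployment before they act again, and so the team must randomise afresh from every state it reaches.

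We make three contributions.

1. Theorem 1 extends the exact maximisation of $G$ from one patroller to any number, and from concave to piecewise concave costs. The work is polynomial in the input length, even with $k$ written in binary. As in the original theorem, the continuation values are supplied to the algorithm. For $k\ge2$ we assume that movement costs are *ordered*, which covers every border in the examples of Darlington et al. Proposition 3 shows that the problem is NP-hard if this assumption is dropped.
2. Theorem 2 solves the infinite-horizon game for both sides to within a factor $1\pm\epsilon$, with no continuation values supplied. It assumes piecewise concave costs, and ordered movement costs that satisfy a weak triangle inequality. The time per decision is polynomial when $\epsilon$, the discount factor and the constant in that inequality are fixed.
3. Theorem 3 removes the dependence on the discount factor, and allows any cost function for which a smuggler's best payoff can be evaluated. It finds a patrol strategy within $\epsilon$ per location per time step of optimal. It assumes equally spaced locations and movement costs that are a fixed power of distance. The work is polynomial in $n$ and $k$ for fixed $\epsilon$ and bounded rewards and penalties.

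All three rest on the fact that Shapley's operator for this game preserves multimodularity (Proposition 1). Several of the tools are established ones. Multimodularity and the optimality of regular rounding are due to Hajek (1985), and we use them in the form developed by Murota (2003). Zipkin (2008) propagates the same kind of convexity through an inventory dynamic program. Our optimal mixed actions are the systematic samples of Madow (1949), which Tsai et al. (2010) call comb sampling and use to realise prescribed coverage probabilities. Other borrowed arguments are credited where they appear.

Section 2 sets out the team game, and Section 3 derives the structure of its equilibria. Section 4 contains the exact algorithm and the hardness result, and Section 5 the approximation schemes. Examples follow in Section 6 and closing remarks in Section 7. Longer proofs are deferred to the Appendix.

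## 2 Model Description

The locations are $[n]=\{1,\dots,n\}$, with $n\ge2$. A *deployment* records the number of patrollers at each location, so the set of deployments is
$$X=\Big\{x\in\mathbb Z^n_{\ge0}:\sum_b x_b=k\Big\}.$$
A patroller pays $m_{s,b}\ge0$ to move from $s$ to $b$. We write $M(x,y)$ for the least total cost of moving the team from $x$ to $y$. This is the value of a transportation problem, and so can be computed in polynomial time.

The state is the current deployment $x$. At each time step the team chooses the next deployment $y$, and the smugglers simultaneously choose quantities $a\in[0,1]^n$. Both sides know the past. The team loses
$$L(x,y,a)=M(x,y)+\sum_{b:\,y_b=0}r_ba_b-\sum_{b:\,y_b\ge1}C(a_b).\tag{1}$$
Here $r_b>0$, and the cost function $C$ is continuous and nondecreasing with $C(0)=0$. Losses are discounted by $\gamma\in[0,1)$. Like Darlington et al., we use the zero-sum form of the game, in which the smugglers gain $L$. Their model is the case $k=1$.

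Put $R=\max\{1,\max_b r_b+C(1)\}$, and for $p\ge0$ let
$$f_b(p)=\max_{a\in[0,1]}\{(1-p)r_ba-pC(a)\},\qquad F(q)=\sum_b f_b(q_b).\tag{2}$$
For $p\le1$, $f_b(p)$ is the best payoff of a smuggler whose location is covered with probability $p$. Each $f_b$ is convex, nonincreasing, $R$-Lipschitz and zero on $[1,\infty)$.

Suppose that the team draws $y$ from a distribution $\pi$ on $X$ and has continuation reward $V$. Against a best response it receives
$$G(\pi,x,V)=-\sum_b f_b\big(\pi\{y:y_b\ge1\}\big)+\mathbb E_\pi[\gamma V(y)-M(x,y)].\tag{3}$$
For $k=1$ this is the function $G$ of Darlington et al. It is convenient to work with losses $W=-V$, and to define
$$TW(x)=-\max_\pi G(\pi,x,-W),\qquad W_h=T^h0 .$$
The operator $T$ is a monotone $\gamma$-contraction, and $W_h$ increases to its fixed point $W_*$. By Shapley (1953) and Maitra and Parthasarathy (1970), $W_*(x)$ is the value of the game from $x$. Moreover, optimal mixed actions in the one-step games with payoff $L(x,y,a)+\gamma W_*(y)$ form a stationary Nash equilibrium.

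We call $C$ *piecewise concave* if we are given a finite set $A\subset[0,1]$, containing $0$ and $1$, such that $C$ is concave between consecutive points of $A$. This includes all concave and all piecewise linear costs. In this case we take the data, including $A$ and the values of $C$ on $A$, to be rational, and write $I$ for their total binary length.

For such a cost the maximum in (2) is attained on $A$, so $f_b$ is piecewise linear. Let $K_0$ be the least common denominator of the breakpoints of $f_1,\dots,f_n$. There are at most $n|A|$ breakpoints, each at the intersection of two given lines, so $\log K_0$ is polynomial in $I$. For concave $C$ the breakpoints are $r_b/(r_b+C(1))$.

**Definition 1.** The movement costs are *ordered* if there is a function $\mu:\mathbb Z^2\to[0,\infty]$ such that $\mu(s+n,b+n)=\mu(s,b)$, $m_{s,b}=\min_{w\in\mathbb Z}\mu(s,b+wn)$, and
$$\mu(s,b)+\mu(s',b')\le\mu(s,b')+\mu(s',b)\qquad\text{whenever }s\le s',\ b\le b'.\tag{4}$$

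If $m$ itself satisfies the Monge inequality (4) on $[n]^2$, then it is ordered. To see this, take $\mu(s+wn,b+wn)=m_{s,b}$ for $s,b\in[n]$, and $\mu=\infty$ elsewhere.

For a perimeter, place the locations at points $z_1<\dots<z_n<z_1+\Lambda$ on a circle of length $\Lambda$. Set $z_{b+n}=z_b+\Lambda$, and let $d(s,b)$ be the length of the shorter arc between $s$ and $b$. If $\psi\ge0$ is convex and nondecreasing, then $m_{s,b}=\psi(d(s,b))$ is ordered, with $\mu(s,b)=\psi(|z_s-z_b|)$. A straight border is the case in which all the locations lie on half of the circle.

We speak of a *power border* when $\psi(z)=z^\alpha$ for a fixed positive integer $\alpha$. A power border is *regular* if $z_b=b$ for $b\in[n]$ and either $\Lambda=n$ (a cycle) or $\Lambda=2n$ (a line).

## 3 Properties of Nash Equilibria

The structure of the game becomes visible when deployments are described by cumulative counts. We first identify the best way to randomise when the team's costs are discretely convex in these counts. We then show that ordered movement costs produce this convexity.

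### 3.1 Comb Strategies

A *lift* is a nondecreasing function $Q:\mathbb Z\to\mathbb R$ with $Q(b+n)=Q(b)+k$. We identify it with the vector $(Q(1),\dots,Q(n))$ and put $(\partial Q)_b=Q(b)-Q(b-1)$. Lifts are closed under coordinatewise maximum $\vee$ and minimum $\wedge$, under rounding down, and under adding the same constant to every coordinate.

The letter $N$ denotes an integer lift. Each deployment equals $\partial N$ for some $N$, which is unique up to a constant. We abbreviate $F(\partial Q)$ to $F(Q)$, and do the same for functions on $X$.

Throughout, $U$ is uniform on $[0,1)$. The *comb* of $Q$ is the distribution of the deployment $\partial\lfloor Q+U\rfloor$. It uses at most $n$ deployments, since $u\mapsto\partial\lfloor Q+u\rfloor$ has period one and at most $n$ jumps per period.

Let $q=\partial Q$. Under the comb, the number of patrollers at $b$ is $\lfloor q_b\rfloor$ or $\lceil q_b\rceil$ and has mean $q_b$. Hence $b$ is covered with probability $\min\{1,q_b\}$. For given $x$ and $W$, the value of $-G(\cdot,x,-W)$ at the comb is therefore
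$$\Phi(Q)=F(Q)+\mathbb E\,\Psi(\lfloor Q+U\rfloor),\qquad\text{where }\Psi(y)=M(x,y)+\gamma W(y).\tag{5}$$

**Definition 2.** A function $g$ is *submodular* if $g(v\vee v')+g(v\wedge v')\le g(v)+g(v')$ for all $v,v'$. A function $g:\mathbb Z^l\to\mathbb R\cup\{\infty\}$ is *L-convex* if it is submodular and $g(v+1)=g(v)$. A function $W:X\to\mathbb R$ is *multimodular* if $N\mapsto W(\partial N)$, extended by $\infty$ outside the lifts, is L-convex.

We use three standard facts (Topkis, 1978).

- **(S1)** A convex function of the difference of two coordinates is submodular. In particular, $F$ is submodular on lifts.
- **(S2)** Submodularity is preserved by nonnegative combinations, by expectations, and by applying a nondecreasing map to each coordinate.
- **(S3)** Let $g(p,v)$ be submodular on a product of lattices, with a finite, attained minimum over $v$ for each $p$. Then $\min_v g(p,v)$ is submodular in $p$. If $v$ and $v'$ are minimisers at $p$ and $p'$, where $p\le p'$, then $v\wedge v'$ is a minimiser at $p$.

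The next lemma is known (Hajek, 1985; Murota, 2003, Chapter 7). The Appendix includes a proof for completeness.

**Lemma 1.** *If $g$ is L-convex and $Y$ is a random integer vector with finite support, then $\mathbb E\,g(\lfloor\mathbb EY+U\rfloor)\le\mathbb E\,g(Y)$.*

**Corollary 1.** *If $\Psi$ is multimodular, then some comb maximises $G(\cdot,x,-W)$.*

*Proof of Corollary 1.* Let $\pi$ be a maximiser. Choose a lift $N'$ of each $y$, and put $Q=\mathbb E_\pi N'$. Then $\pi\{y_b\ge1\}\le\mathbb E_\pi y_b=(\partial Q)_b$. Since $f_b$ is nonincreasing,
$$F(Q)\le\sum_b f_b(\pi\{y_b\ge1\}).\tag{6}$$
Lemma 1 gives $\mathbb E\Psi(\lfloor Q+U\rfloor)\le\mathbb E_\pi\Psi(y)$. Adding the two inequalities yields $\Phi(Q)\le-G(\pi,x,-W)$. ∎

### 3.2 Movement of the Team

For $j\in\mathbb Z$ let $\sigma_j(N)=\min\{b:N(b)\ge j\}$. This sequence is nondecreasing, with $\sigma_{j+k}(N)=\sigma_j(N)+n$ and $\sigma_j(N+1)=\sigma_{j-1}(N)$. Taken modulo $n$, any $k$ consecutive terms list the positions of the patrollers in $\partial N$. For ordered costs, define
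$$\hat M(N,N')=\sum_{j=1}^k\mu\big(\sigma_j(N),\sigma_j(N')\big).$$

**Lemma 2.** *The function $\hat M$ is L-convex in the pair $(N,N')$, and $M(N,N')=\min_{i\in\mathbb Z}\hat M(N,N'+i)$.*

The second statement says that patrollers need never overtake each other. It is a discrete form of the description of optimal transport on a circle by Delon et al. (2010).

### 3.3 Multimodularity of the Value Function

For ordered costs and a function $W$ on $X$, put
$$J_W(N,Q)=F(Q)+\mathbb E\big[\hat M(N,\lfloor Q+U\rfloor)+\gamma W(\lfloor Q+U\rfloor)\big].$$

**Proposition 1.** *Suppose that the movement costs are ordered and $W$ is multimodular. Then $J_W$ is submodular and*
$$TW(N)=\min_Q J_W(N,Q).$$
*Moreover, $TW$ is multimodular, and so is $\Psi$ for every state $x$.*

**Corollary 2.** *Suppose that $k=1$ or the movement costs are ordered. Then every $W_h$ and $W_*$ are multimodular, and there is a stationary Nash equilibrium in which the team plays a comb in each state.*

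*Proof of Corollary 2.* If $k=1$, the integer lifts form a chain, so every function on $X$ is multimodular. Otherwise, apply Proposition 1 repeatedly from $W_0=0$ and pass to the limit. In both cases Corollary 1 applies with $W=W_*$. ∎

## 4 Finding Nash Equilibria

The search over distributions on $X$ has become a search over $n$ real numbers. We next restrict these to a grid. A *$K$-lift* is a lift whose values are multiples of $1/K$. We call the positive integer $K$ *exact* if every $f_b$ is affine between consecutive multiples of $1/K$. For a piecewise concave cost, $K_0$ is exact.

**Lemma 3.** *Restricting $Q$ to $K$-lifts raises the minimum of $\Phi$, or of $J_W(N,\cdot)$, by at most $nR/K$. If $K$ is exact, the minimum is unchanged.*

*Proof of Lemma 3.* Given $Q$, let $Q'=\lfloor KQ+U'\rfloor/K$, where $U'$ is an independent copy of $U$. Then $Q'$ is a random $K$-lift, and
$$\lfloor Q'+U\rfloor=\Big\lfloor Q+\frac{U'+\lfloor KU\rfloor}{K}\Big\rfloor .$$
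This has the same distribution as $\lfloor Q+U\rfloor$, so only the term $F$ can change in expectation. The variable $(\partial Q')_b$ has mean $(\partial Q)_b$ and is supported on the adjacent multiples of $1/K$. Thus $\mathbb EF(Q')\le F(Q)+nR/K$, and $\mathbb EF(Q')=F(Q)$ if $K$ is exact. Some outcome of $Q'$ is no worse than the average. ∎

We rely on the following result of Schrijver (2000) and Iwata et al. (2001).

- **(SFM)** Consider the vectors $v\in\{0,\dots,l'\}^l$ that satisfy given constraints of the form $v_i-v_j\le c_{ij}$. A finite submodular function on this set can be minimised with a number of arithmetic operations and evaluations polynomial in $l$ and $l'$. For rational values, the numbers involved have polynomial length.

This is strongly polynomial submodular minimisation over a ring family, with $v$ encoded as $\{(i,t):1\le t\le v_i\}$. Algorithm 1 applies it on successively finer grids, following the scaling method for L-convex functions (Iwata and Shigeno, 2002; Murota, 2003).

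> **Algorithm 1: Maximisation of $G$ for a team**
>
> **Input:** a state $x$, a positive integer $K$, and access to $W$.
>
> **Initialise:** $Q$ is an integer lift of $x$, and $\Delta=2^{\lceil\log_2(kK)\rceil}/K$.
>
> **While** $\Delta\ge1/K$:
> 1. Use (SFM) to minimise $\Phi(Q+\Delta v)$ over those $v\in\{0,\dots,n-1\}^n$ for which $Q+\Delta v$ is a lift.
> 2. Set $Q:=Q+\Delta v$, and then $\Delta:=\Delta/2$.
>
> **Output:** the comb of $Q$.

**Theorem 1.** *Suppose that $k=1$ or the movement costs are ordered. Let $W$ be any iterate $W_h$, the value $W_*$, or any other multimodular function, and let $x\in X$.*

*(a) If $C$ is piecewise concave and $K=K_0$, the output of Algorithm 1 maximises $G(\cdot,x,-W)$ over all distributions on $X$.*

*(b) For any $C$ and $K$, the value of $G$ at the output is within $nR/K$ of the maximum.*

*(c) The number of arithmetic operations and evaluations of $W$, $M$ and the $f_b$ is polynomial in $n$ and $\log(kK)$. In case (a) it is polynomial in $I$.*

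Theorem 1 of Darlington et al. solves case (a) for $k=1$ and linear $C$, and their greedy method remains the faster one there. For a team, the same structure also yields the smugglers' strategy.

**Proposition 2.** *In the setting of Theorem 1(a), suppose that the values of $W$ are rational with binary length at most a given $I'$. An optimal mixed action for the smugglers in the one-step game at $x$ can be found in time polynomial in $I$ and $I'$, given access to $W$.*

Some condition on the movement costs is needed once the size of the team is part of the input.

**Proposition 3.** *Fix a rational $\gamma\in(0,1)$, let $C(a)=a$, and allow arbitrary $m_{s,b}\in\{0,1\}$. It is NP-hard to decide whether $W_*(x)=0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm lists a distribution maximising $G(\cdot,x,-W_1)$, even with access to $W_1$.*

## 5 Approximating the Infinite-Horizon Game

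Theorem 1 deals with the exponential number of actions. In this section we deal with the exponential number of states, first for a fixed discount factor and then for an arbitrary one.

### 5.1 Planning Several Steps at Once

On a power border, the team's optimal decision is stable under changes in the state.

**Lemma 4.** *On a power border, let $K$ be exact and $W$ multimodular. Among the $K$-lifts that minimise $J_W(N,\cdot)$ there is a least one, $\varphi_W(N)$. It satisfies $\|\varphi_W(N)-N\|_\infty\le k$. If $\|N-N'\|_\infty\le1$, then $\|\varphi_W(N)-\varphi_W(N')\|_\infty\le1$.*

We measure the displacement between two integer lifts by
$$D(N,N')=\sum_{j=1}^k\big|z_{\sigma_j(N)}-z_{\sigma_j(N')}\big|=\sum_{b=1}^n(z_{b+1}-z_b)\,|N(b)-N'(b)|.\tag{7}$$
The two sums agree by periodicity, because the gap between $b$ and $b+1$ separates $\sigma_j(N)$ from $\sigma_j(N')$ for exactly $|N(b)-N'(b)|$ integers $j$.

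Fix positive integers $K$ and $H$, and a price $\rho\ge0$. A *block* consists of an integer lift $N_\emptyset$ (its start), an integer lift $N^+$ (its target), and a $K$-lift $Q_w$ for every word $w$ of length less than $H$ over $\{0,\dots,K-1\}$. Put $N_{wi}=\lfloor Q_w+i/K\rfloor$.

Draw letters independently and uniformly, and write $Q_t$ and $N_t$ for the lifts indexed by the first $t$ letters. Given these letters, $\partial N_{t+1}$ is distributed as the comb of $Q_t$. The *cost* of the block is
$$B=\mathbb E\Big[\sum_{t=0}^{H-1}\gamma^t\big(F(Q_t)+\hat M(N_t,N_{t+1})\big)+\gamma^H\rho\,D(N_H,N^+)\Big].\tag{8}$$
By (S1), (S2) and Lemma 2, $B$ is jointly submodular in the start, the target and all the $Q_w$. After multiplying each $Q_w$ by $K$, we can therefore minimise it over bounded lifts by (SFM).

### 5.2 Fixed Discount Factors

**Theorem 2.** *Suppose that $C$ is piecewise concave, that the movement costs are ordered, and that for some $\kappa\ge1$ we have $m_{b,b'}\le\kappa(m_{s,b}+m_{s,b'})$ for all $s,b,b'$. For $\epsilon\in(0,1]$ let*
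$$\theta=\frac{2\kappa}{1-\gamma},\qquad H=\Big\lceil(1+\theta)\ln\frac{2(1+\theta)}{\epsilon}\Big\rceil .$$
*There are stationary strategies for the two sides with the following properties.*

*(a) From every state $x$ and against every opponent, the team's strategy loses at most $(1+\epsilon)W_*(x)$, and the smugglers' strategy gains at least $(1-\epsilon)W_*(x)$.*

*(b) Their mixed actions in any given state can be computed in time $I^{O(H)}$.*

*(c) On a power border, these actions can also be computed in time polynomial in $I$, $k$ and $(2K_0)^H$.*

Every power border satisfies the hypotheses on movement costs, with $\kappa=2^{\alpha-1}$. If $\gamma$ and $K_0$ are fixed, the bound in (c) is polynomial in $I$, $k$ and $1/\epsilon$. For instance, $K_0$ is bounded when $C$ is concave and $C(1)$ and the rewards are bounded integers.

### 5.3 Arbitrary Discount Factors

The horizon in Theorem 2 grows without bound as $\gamma\to1$. To avoid this, we let the team regroup at predetermined deployments. The next lemma shows that regrouping after $H$ steps requires a displacement of order only $\Lambda\sqrt H$.

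**Lemma 5.** *On a power border, let $K$ be exact. For every $N$ there is a block with start $N$, all of whose lifts are within $kH$ of $N$ in each coordinate, such that*
$$B+\gamma^HW_*(N^+)\le W_*(N)+2\gamma^H\rho\Lambda\sqrt H .$$

*Proof of Lemma 5.* Take $Q_w=\varphi_{W_*}(N_w)$. By Proposition 1, the expected sum over $t$ in (8) equals $W_*(N)-\gamma^H\mathbb EW_*(N_H)$. By Corollary 2 and Lemma 1, there is a $u\in[0,1)$ for which $N^+=\lfloor\mathbb EN_H+u\rfloor$ satisfies $W_*(N^+)\le\mathbb EW_*(N_H)$.

Changing the $t$th letter changes each coordinate of $N_t$ by at most one. By Lemma 4, the same is then true of $N_{t+1},\dots,N_H$. The martingale obtained from $N_H(b)$ by revealing the letters in turn thus has increments bounded by one, and so $\operatorname{Var}N_H(b)\le H$. It follows that
$$\mathbb E|N_H(b)-N^+(b)|\le\sqrt H+1\le2\sqrt H,$$
and (7) gives $\mathbb ED(N_H,N^+)\le2\Lambda\sqrt H$. This proves the inequality. The bound $kH$ follows from Lemma 4, since rounding preserves integer bounds. ∎

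The team cannot regroup instantly, because long moves are expensive when $\alpha>1$. In the proof of the next theorem, each patroller makes up her displacement at one location per time step.

**Theorem 3.** *Consider a regular border with any cost function $C$, any $k$ and any $\gamma\in[0,1)$. Given $x\in X$ and $\epsilon\in(0,1]$, one can compute a finite-memory strategy for the team whose loss from $x$, against every smuggler strategy, is at most*
$$W_*(x)+\frac{\epsilon n}{1-\gamma}.$$
*The number of arithmetic operations and evaluations of the $f_b$ is at most $2^{\operatorname{poly}(R/\epsilon)}\operatorname{poly}(n,k)$, where the polynomials depend only on $\alpha$. If $k\le n/2$ and every $r_b\ge1$, the loss is at most $(1+2R\epsilon)W_*(x)$.*

## 6 Examples

### 6.1 Example 1: Teams on the Borders of Darlington et al.

The three examples of Darlington et al. are regular borders, with $\alpha=2$, $2$ and $1$. The first and third have linear costs, with $K_0=5$ and $K_0=105$. Theorems 1–3 therefore apply to them for a team of any size. The second has $C(a)=4a^2$, and is covered by Corollary 2, Theorem 1(b) and Theorem 3.

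### 6.2 Example 2: A Perimeter With a Closed-Form Solution

Take a regular cycle with $n=5k$, $k\ge2$, $\alpha=1$, $r_b=1$ and $C(a)=4a$, so that $f_b(p)=(1-5p)^+$. Start with the patrollers equally spaced. The comb of $Q(b)=b/5$ rotates the whole team by a common amount, uniform on $\{-2,\dots,2\}$. The smugglers gain nothing, and movement costs $6k/5$ per step.

This is optimal. In any state, suppose that patroller $j$ moves from $s_j$ to $b$ with probability $p_{jb}$. The smuggler at $b$ can gain at least $\frac25\big(1-\sum_j\min\{1,5p_{jb}\}\big)$. The one-step loss is therefore at least
$$2k-\sum_{j,b}\Big(\min\big\{\tfrac25,2p_{jb}\big\}-d(s_j,b)\,p_{jb}\Big)\ \ge\ 2k-\sum_{j,b}\frac{(2-d(s_j,b))^+}{5}=\frac{6k}{5}.$$

### 6.3 Value of Coordinating the Team

An obvious way to use the one-patroller theory is to divide the border into beats. In Example 2, confine each patroller to the five locations centred on her start. If she chooses uniformly among them at each step, her loss from position $s$ is
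$$w_s+\frac{8\gamma}{5(1-\gamma)},\qquad w=\big(2,\tfrac75,\tfrac65,\tfrac75,2\big).$$
Shifting probability $p$ away from the uniform distribution concedes $5p$ to the smugglers and saves at most $(4+\frac45)p$. Uniform play is thus optimal within a beat.

The total loss is $1+\gamma/3$ times that of the comb. At $\gamma=0.9$, these beats cost 30% more than the team optimum, for every $k\ge2$.

## 7 Conclusion

On a border with ordered movement costs, the team's optimal loss is multimodular and combs are optimal. For piecewise concave costs, this makes each maximisation in Shapley's iteration exactly solvable in polynomial time for any number of patrollers. Under the further assumptions of Section 5, it also gives approximation schemes for the whole game. The constants in those schemes are large, and we make no claim about their practical speed. We leave open whether the infinite-horizon team game with ordered costs can be solved exactly in polynomial time.

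## Appendix

### A.1 Proof of Lemma 1

We may assume that $g(Y)$ is always finite. The function $u\mapsto g(\lfloor\mathbb EY+u\rfloor)$ has period one, so subtracting $Y_1$ from every coordinate of $Y$ changes neither side. Assume then that $Y_1=0$.

Choose $c$ with $|Y_i-Y_j|\le c$ for all $i,j$ and all outcomes. Let $S$ be the finite set of integer vectors $v$ with $v_1=0$, $g(v)<\infty$ and all $|v_i-v_j|\le c$. Consider the distributions on $S$ with mean $\mathbb EY$ that minimise $\mathbb Eg$. Among these, choose one that minimises the expectation of $\omega(v)=\sum_{i,j}(v_i-v_j)^2$.

Suppose that two support points satisfy $(v-v')_j<t<(v-v')_i$ for an integer $t$, and put $v''=v'+t$. Move a small equal mass from $v$ and $v'$ to $v\vee v''$ and $v\wedge v''$, each shifted to have first coordinate zero. The new points lie in $S$, the mean is unchanged, and $\mathbb Eg$ does not increase. No term of $\mathbb E\omega$ increases, by (S1). Per unit of mass, the $(i,j)$ term changes by $2(v_i-v''_i)(v_j-v''_j)<0$. This is a contradiction.

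The difference of any two support points thus has first coordinate zero and range at most one, so it lies in $\pm\{0,1\}^l$. The support is therefore a chain in a unit cube. Realise the distribution as a nondecreasing function of $U$. Its $i$th coordinate takes at most two consecutive values and has mean $\mathbb EY_i$, so it equals $\lfloor\mathbb EY_i+U\rfloor$ almost surely. Since the distribution of $Y$ was one of the candidates, the result follows. ∎

### A.2 Proof of Lemma 2

Each $\sigma_j$ sends $\vee$ to $\min$ and $\wedge$ to $\max$, so (4) makes $\hat M$ submodular. Adding one to both lifts shifts the index $j$, which leaves the sum unchanged by periodicity. Hence $\hat M$ is L-convex.

Write $\sigma_j=\sigma_j(N)$ and $\sigma'_j=\sigma_j(N')$. Each $\hat M(N,N'+i)$ is at least the cost of one way of moving the team, and so is at least $M(N,N')$.

Conversely, take an optimal way of moving the team, and choose a minimising $w$ in Definition 1 for each patroller. This gives a bijection $\beta$ of $\mathbb Z$ with $\beta(j+k)=\beta(j)+k$ and
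$$M(N,N')=\sum_{j=1}^k\mu(\sigma_j,\sigma'_{\beta(j)}).$$
If $\beta(j)>\beta(j+1)$ for some $j$, then $k\ge2$. Exchange the values of $\beta$ at $j+wk$ and $j+1+wk$ for every $w\in\mathbb Z$. By (4) the sum does not increase, while the nonnegative integer $\sum_{j=1}^k(\beta(j)-j)^2$ strictly decreases.

After finitely many exchanges $\beta$ is increasing, so $\beta(j)=j-i$ for some $i$. The sum is then $\hat M(N,N'+i)$. ∎

### A.3 Proof of Proposition 1

The function $g(N,N')=\hat M(N,N')+\gamma W(N')$ is L-convex by Lemma 2. Thus $J_W$ is submodular by (S1) and (S2).

Fix $N$ and let $x=\partial N$. Since $\hat M\ge M$, we have $J_W(N,Q)\ge\Phi(Q)\ge TW(x)$ for every $Q$.

For the reverse inequality, let $\pi$ maximise $G(\cdot,x,-W)$. By Lemma 2, each $y$ has a lift $N'$ with $\hat M(N,N')=M(x,y)$. Put $Q=\mathbb E_\pi N'$, and apply Lemma 1 to $g$ and the random pair $(N,N')$. As $\lfloor N+U\rfloor=N$, we obtain
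$$\mathbb E\,g(N,\lfloor Q+U\rfloor)\le\mathbb E_\pi[M(x,y)+\gamma W(y)].$$
Adding (6) gives $J_W(N,Q)\le TW(x)$. So the minimum is attained and equals $TW(N)$.

By (S3), $TW$ is multimodular. Finally, $\Psi(N')=\min_i g(N+i,N')$ by Lemma 2. The function minimised is submodular in $(i,N')$, so $\Psi$ is multimodular by (S3). ∎

### A.4 Proof of Theorem 1

The function $\Psi$ is multimodular, by Proposition 1 or, when $k=1$, because the integer lifts form a chain. By Corollary 1 and Lemma 3, parts (a) and (b) follow once we show that the algorithm minimises $\Phi$ over $K$-lifts. We use only that $\Phi$ is submodular and unchanged by adding a constant.

We claim that at the start of each pass, $Q$ minimises $\Phi$ over the lifts in $Q+2\Delta\mathbb Z^n$. At the first pass $2\Delta>k$. The increments of a lift lie in $[0,k]$, so all these lifts differ from $Q$ by a constant and the claim holds.

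Assume the claim at the start of some pass. Let $\phi(v)=\Phi(Q+\Delta v)$, with value $\infty$ when $Q+\Delta v$ is not a lift. This function is L-convex and takes finitely many values. Among its nonnegative minimisers choose $v^*$ with least coordinate sum. Its smallest coordinate is zero.

Suppose that some coordinate of $v^*$ is at least $n$. Then there is an integer $t\ge0$ such that no coordinate equals $t+1$ and $S=\{b:v^*_b\ge t+2\}$ is nonempty. Let $\chi$ be the indicator vector of $S$, and put $v=v^*-2\chi\ge0$ and $p=v\vee t$. Apply submodularity to the pair $v^*$ and $p$, and then to the pair $p+2\chi$ and the constant vector $t+2$. Using invariance under constants, we get
$$\phi(v)+\phi(p+2\chi)\le\phi(v^*)+\phi(p),$$
$$\phi(p)+\phi(2\chi)\le\phi(p+2\chi)+\phi(0).$$
Here $\phi(p+2\chi)=\phi(v^*\vee t)$ is finite, and then so is $\phi(p)$ by the second inequality. Adding gives $\phi(v)+\phi(2\chi)\le\phi(v^*)+\phi(0)$. The claim gives $\phi(2\chi)\ge\phi(0)$, so $v$ is also a minimiser. This contradicts the choice of $v^*$.

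Hence $v^*\in\{0,\dots,n-1\}^n$, and the pass finds a minimiser over all lifts in $Q+\Delta\mathbb Z^n$. This is the claim for the next pass. The last pass has $\Delta=1/K$, which proves (a) and (b).

There are $\lceil\log_2(kK)\rceil+1$ passes. By (SFM), each uses a number of operations and evaluations of $\Phi$ polynomial in $n$. An evaluation of $\Phi$ needs one value of each $f_b$, and the values of $M$ and $W$ at no more than $n$ deployments. This proves (c). ∎

### A.5 Proof of Proposition 2

We use the familiar reduction from equilibrium computation to best responses; see Xu (2016) for security games. Let the smuggler at $b$ draw from a distribution $\xi_b$ on $A$, and put $u_b=r_b\mathbb Ea_b$ and $c_b=\mathbb EC(a_b)$. These are nonnegative and linear in $\xi_b$. Against the deployment $y$, the one-step game has expected payoff
$$\Psi(y)+\sum_b\big[u_b-(u_b+c_b)\min\{1,y_b\}\big].\tag{9}$$
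Maximising the minimum of (9) over $y\in X$ is a linear program in $n|A|+1$ variables. The payoff depends only on the smugglers' marginals, and they always have a best response in $A^n$. The minimax theorem therefore shows that the program has value $TW(x)$.

For given distributions $\xi_b$, the function (9) is multimodular in $y$, since $-\min\{1,\cdot\}$ is convex. By A.4, Algorithm 1 minimises it in polynomial time when run with $K=1$ and (9) in place of $\Phi$. This solves the separation problem. A linear program whose constraints have polynomial binary length and can be separated in polynomial time is solvable in polynomial time (Grötschel et al., 1988, Theorem 6.4.9). ∎

### A.6 Proof of Proposition 3

It is NP-complete to decide whether the vertices of a hypergraph can be coloured $0$ and $1$ so that every edge contains both colours (Lovász, 1973). Take an instance with $k$ vertices and $h\ge1$ edges, and use $k$ patrollers.

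Create locations $v^0,v^1$ for each vertex $v$, and $e^0,e^1$ for each edge $e$. Moves from $v^i$ to $v^0$, to $v^1$, and to $e^i$ for $e\ni v$ are free. So are all moves out of edge locations. Every other move costs one. Set
$$p_{v^i}=\frac12-\frac1{4k},\qquad p_{e^i}=\frac1{4hk},\qquad r_b=\frac{p_b}{1-p_b}.$$
Then $f_b(p)=0$ exactly when $p\ge p_b$. Let $x$ place all the patrollers at one edge location.

*Suppose that a valid colouring exists.* At each step, toss a fair coin to choose between the colouring and its complement. Give patroller $v$ the post $v^i$, where $i$ is her colour. Independently, select at most one edge location, each with probability $1/(4hk)$.

If $e^i$ is selected, send to it a patroller $v\in e$ whose previous post was $v^i$. One exists because the colouring is valid, and at the first step any patroller will do. She is at $v^i$ or at an edge location, so the move is free. All the others go to their posts, also for free. Given the past, each location $b$ is covered with probability at least $p_b$. Hence $W_*(x)=0$.

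*Suppose that $W_2(x)=0$.* An optimal first move covers each $b$ with probability at least $p_b$, and uses only deployments $y$ with $W_1(y)=0$. The expected number of patrollers at vertex locations is at least $k-\frac12$, so some such $y$ has all $k$ of them there.

As $W_1(y)=0$, every location can be reached from $y$ by a free move. Each pair $\{v^0,v^1\}$ therefore holds a patroller, and so holds exactly one. This defines a colouring. It is valid because both $e^0$ and $e^1$ can be reached for every edge $e$.

Since $0\le W_2\le W_*$, each of the conditions $W_2(x)=0$ and $W_*(x)=0$ is equivalent to colourability.

It remains to show that $W_1$ can be computed in polynomial time, for then a listed maximiser of $G(\cdot,x,-W_1)$ gives $W_2(x)$. We claim that $W_1(y)$ is the minimum of $F(q)+\sum_{s,b}m_{s,b}t_{s,b}$ over nonnegative matrices $t$ with row sums $y$, where $q$ is the vector of column sums. This is a linear program.

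The expected movement matrix of any mixed action is feasible, so by (6) the minimum is at most $W_1(y)$. Conversely, by total unimodularity, a feasible $t$ is an average of integer matrices with row sums $y$ and column sums in $\{\lfloor q_b\rfloor,\lceil q_b\rceil\}$. This mixture covers $b$ with probability $\min\{1,q_b\}$, so $W_1(y)$ is at most the objective at $t$. ∎

### A.7 Proof of Lemma 4

By Proposition 1 and Lemma 3, some $K$-lift minimises $J_W(N,\cdot)$. Let $Q$ be any minimiser. Then $TW(N)\le\Phi(Q)\le J_W(N,Q)=TW(N)$, so $\hat M(N,N')=M(N,N')$ for every outcome $N'$ of $\lfloor Q+U\rfloor$.

Each term of $\hat M(N,N')$ must therefore equal the corresponding movement cost. Thus $|z_{\sigma_j(N)}-z_{\sigma_j(N')}|\le\Lambda/2$, which implies $\sigma_{j-k}(N)\le\sigma_j(N')\le\sigma_{j+k}(N)$ for all $j$. Equivalently, $\|N'-N\|_\infty\le k$. Taking expectations gives $\|Q-N\|_\infty\le k$.

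The minimising $K$-lifts are thus finite in number. By (S3) they have a least element $\varphi_W(N)$, which is nondecreasing in $N$. Also $J_W(N+1,Q+1)=J_W(N,Q)$, so $\varphi_W(N+1)=\varphi_W(N)+1$. Applying $\varphi_W$ to $N-1\le N'\le N+1$ gives the last statement. ∎

### A.8 Proof of Theorem 2

In each state, let both sides play optimally in the one-step game with continuation loss $W_H$.

*(a)* Write $c(x,\pi)=-G(\pi,x,0)$ and $e(\pi)=\gamma\mathbb E_\pi W_*(y)$, so that $W_*(x)=\min_\pi\{c(x,\pi)+e(\pi)\}$.

Matching $y$ to $y'$ through $x$ shows that $M(y,y')\le\kappa(M(x,y)+M(x,y'))$. Suppose that the team starts at $y\sim\pi$ and draws all later deployments independently from $\pi$. Its worst-case expected loss in each step is then at most $2\kappa\,c(x,\pi)$. Hence
$$e(\pi)\le\theta\,c(x,\pi)\qquad\text{for all }x\text{ and }\pi.\tag{10}$$

We now follow the argument of Lincoln and Rantzer (2006). Let $\eta_h=(\theta/(1+\theta))^h$. We claim that $W_h\ge(1-\eta_h)W_*$, which is clear for $h=0$. By (10), $e\le\frac{\theta}{1+\theta}(c+e)$. The claim for $h$ therefore gives
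$$W_{h+1}(x)\ge\min_\pi\{c+(1-\eta_h)e\}\ge(1-\eta_{h+1})\min_\pi\{c+e\},$$
which is the claim for $h+1$. The choice of $H$ ensures that $\eta_H\le\epsilon/(2(1+\theta))$.

The team's action satisfies $c+(1-\eta_H)e\le W_{H+1}(x)\le W_*(x)$. By (10),
$$(1-\eta_H\theta)\,c(x,\pi)+\gamma\mathbb E_\pi W_*(y)\le W_*(x).$$
Iterating this along the play bounds the loss by $W_*(x)/(1-\epsilon/2)\le(1+\epsilon)W_*(x)$.

The smugglers' action satisfies $\mathbb EL(x,y,a)+\gamma W_H(y)\ge W_{H+1}(x)\ge W_H(x)$ for every $y$. Iterating shows that they gain at least $W_H(x)\ge(1-\epsilon)W_*(x)$.

*(b)* By Theorem 1, one value of $W_{h+1}$ requires $I^{O(1)}$ operations and values of $W_h$. The probabilities in each comb are multiples of $1/K_0$. By induction, the values of $W_h$ have a common denominator, and numerators, of binary length polynomial in $I$ and $h$. Recursion therefore evaluates $W_H$ in time $I^{O(H)}$. Theorem 1 and Proposition 2 then give the two actions.

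*(c)* Consider blocks with $K=K_0$, $\rho=0$ and start $N$. Proposition 1 gives
$$W_{H-t}(N_t)\le J_{W_{H-t-1}}(N_t,Q_t),$$
so every such block has $B\ge W_H(N)$. Equality holds when $Q_t=\varphi_{W_{H-t-1}}(N_t)$, and by Lemma 4 these lifts are within $kH$ of $N$.

Thus $W_H(N)$ is the minimum of a submodular function of $O(nHK_0^H)$ variables, each taking $O(kHK_0)$ values. One application of (SFM) evaluates it within the stated time, and we finish as in (b). ∎

### A.9 Proof of Theorem 3

Set
$$\eta=\frac{\epsilon}{3R},\quad \lambda=\Big(1+\frac{2\alpha}{\eta}\Big)^{\alpha},\quad \rho=R+\lambda,\quad K=\Big\lceil\frac{6R}{\epsilon}\Big\rceil,\quad H=\Big\lceil\Big(\frac{30\rho}{\epsilon}\Big)^2\Big\rceil,\quad \tau=kH.$$
Considering the cases $\delta\ge2\alpha/\eta$ and $\delta<2\alpha/\eta$ separately gives
$$(\delta+1)^\alpha\le(1+\eta)\delta^\alpha+\lambda\qquad(\delta\ge0).\tag{11}$$
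We also use the inequality $\gamma^t/(1-\gamma^t)\le1/(t(1-\gamma))$ for integers $t\ge1$.

**Making the grid exact.** Replace each $f_b$ in (3) by its linear interpolant at the multiples of $1/K$, and let $\tilde W$ be the fixed point of the resulting operator. The interpolants exceed the $f_b$ by at most $R/K$, so
$$\tilde W\le W_*+\frac{nR}{K(1-\gamma)}.\tag{12}$$
They have the properties listed after (2). No other properties of the $f_b$ were used to prove Proposition 1, the multimodularity of the fixed point, or Lemmas 3–5. Since $K$ is exact for the interpolants, Lemma 5 holds with $\tilde W$ in place of $W_*$. The costs of blocks are unaffected, as they involve only grid points.

**Computing two plans.** A *plan* is a sequence of $k$ blocks in which each target is the next block's start, and all coordinates of all lifts lie in $[-k\tau,k\tau+k]$. Its cost is $\sum_{i=0}^{k-1}\gamma^{iH}B_i$.

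Let $P(y)$ be the least cost of a plan whose start is the lift of $y$ with $N(0)=0$, and let $P_{\min}$ be the least cost of any plan. The cost is submodular in $O(knHK^H)$ variables, each taking $O(Kk\tau)$ values. Two applications of (SFM) therefore find plans attaining $P(x)$ and $P_{\min}$ within the stated number of operations.

Applying Lemma 5 $k$ times in succession, with $\Lambda\le2n$, shows that for every $y$,
$$P(y)+\gamma^\tau\min\tilde W\le\tilde W(y)+E,\qquad\text{where }E=4\rho n\sqrt H\sum_{i=1}^k\gamma^{iH}.$$
Taking $y$ to minimise $\tilde W$ gives $P_{\min}\le(1-\gamma^\tau)\min\tilde W+E$. Combining this with the case $y=x$ yields
$$P(x)+\frac{\gamma^\tau}{1-\gamma^\tau}P_{\min}\le\tilde W(x)+\frac{E}{1-\gamma^\tau}\le\tilde W(x)+\frac{4\rho n}{\sqrt H(1-\gamma)}.\tag{13}$$

**The strategy.** The team simulates $k$ markers, which follow the first plan once and then repeat the second plan for ever. A fresh letter is drawn at every step. Within a block, marker $j$ moves from $\sigma_j(N_t)$ to $\sigma_j(N_{t+1})$, taken modulo $n$. At the end of the block it jumps instantly to $\sigma_j(N^+)$, and these jumps have total length at most $D(N_H,N^+)$. At the end of a plan the markers also jump to the start of the next plan, a total length of at most $kn$.

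Patroller $j$ starts with marker $j$. When the marker moves a distance $\delta$ during a step, she moves along a shortest route towards its new position, stopping on arrival or after a distance $\delta+1$. This strategy has finite memory.

Call her *late* if she is not with her marker at the start of a step, after any jumps. A patroller who is not late makes the same move as her marker. A late patroller ends the step at least one unit closer to her marker than she began it.

Let $e_t$ be the number of late patrollers at step $t$, and $D_t$ the total length of the jumps just before that step. The total distance between patrollers and markers starts at zero and is never negative. Hence $\sum_{s\le t}(D_s-e_s)\ge0$ for every $t$. Multiplying by $(1-\gamma)\gamma^t$ and summing gives
$$\sum_t\gamma^te_t\le\sum_t\gamma^tD_t.\tag{14}$$

**Bounding the loss.** By (11), the team's movement cost at step $t$ is at most $(1+\eta)$ times the markers' cost $\hat M$, plus $\lambda e_t$.

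The smugglers do not know the fresh letter, so their expected gain against the markers' deployment would be at most $F(Q)$, where $Q$ is the lift in use. At most $e_t$ locations hold a marker but no patroller, and each adds at most $R$ to this gain. Covering other locations cannot increase it.

Each late patroller thus costs at most a further $\rho=R+\lambda$. By (14), the expected discounted loss is at most
$$(1+\eta)\Big[P(x)+\frac{\gamma^\tau}{1-\gamma^\tau}\big(P_{\min}+\rho kn\big)\Big].$$
The term in $\rho kn$ contributes at most $\rho n/(H(1-\gamma))$ inside the bracket. By (12) and (13), the loss is therefore at most
$$(1+\eta)\Big[W_*(x)+\frac{n}{1-\gamma}\Big(\frac RK+\frac{5\rho}{\sqrt H}\Big)\Big]\le(1+\eta)\Big[W_*(x)+\frac{\epsilon n}{3(1-\gamma)}\Big].$$
Standing still shows that $W_*(x)\le nR/(1-\gamma)$, so $\eta W_*(x)\le\epsilon n/(3(1-\gamma))$. Since $\eta\le1$, the additive bound follows.

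**The relative bound.** Suppose that $k\le n/2$ and every $r_b\ge1$. In any state at least $n/2$ locations are empty. If one of them is next covered with probability $p$, moves into it cost at least $p$ in expectation, and its smuggler can gain at least $(1-Rp)^+$. These two amounts sum to at least $1/R$.

Hence $W_*\ge n/(2R(1-\gamma))$, and the additive error is at most $2R\epsilon\,W_*(x)$. ∎
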